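# Spectral Thresholds for the Kernel Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Mallows model allows the center of a Mallows distribution to be any point of the Kendall feature space. We ask when it can be normalized efficiently, in terms of the spectral norm of the skew-symmetric $n\times n$ matrix $W$ that encodes its center and precision. In contrast with the Ising model, no dimension-free bound suffices. The boundary between efficient approximation and NP-hardness lies at $\|W\|=\Theta(1/\log n)$, and at exactly $\pi/\log n$ when the model is extended to uncertain rankings. The logarithm disappears when all items have the same Borda score and the entries of $W$ are small. The threshold is then exactly $\pi$. Below it, a closed formula gives the normalizing constant with vanishing relative error. Above it, approximation is NP-hard even within an exponential factor.

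## 1 Introduction

Statistical models of rankings are used to summarize votes and to cluster populations of rankers. They typically give each permutation of $n$ items a weight that is easy to evaluate, and the difficulty lies in summing the $n!$ weights. The Mallows model [19] is popular partly because its sum has a product formula. Fitting its central ranking, however, is NP-hard [5].

Jiao and Vert [16] represent the Kendall distance as a squared Euclidean distance, and use this to propose the *kernel Mallows model*, whose center is an arbitrary vector of the feature space. As a family of distributions, it coincides with the model of Babington Smith [4]. The relaxation removes the search over permutations from the fitting step, but the normalizing constant now depends on the center. The experiments with this model in [16] involve five items. It is natural to ask for which centers and precisions the model remains usable when $n$ is large.

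For the Ising model, the corresponding question has a spectral answer. Sampling is easy when the eigenvalues of the interaction matrix lie in an interval of length less than 1 [13], and it is NP-hard for any larger length [15]. We know of no such result for permutations. Dobrushin's condition [22] applies, but it ignores cancellations between weights of opposite signs.

In this paper we locate the spectral threshold of the kernel Mallows model. It is of order $1/\log n$ in general, exactly $\pi/\log n$ for uncertain rankings, and exactly $\pi$ for balanced centers with small entries. In the last case the normalizing constant is asymptotically $\prod\omega/\sin\omega$, where the $\pm\mathrm i\omega$ are the eigenvalues of the parameter matrix. The problem thus becomes NP-hard at the first pole of this formula.

Section 2 introduces the model and states the general threshold. Sections 3 and 4 treat uncertain rankings and balanced centers. Section 5 relates the results and methods to earlier work on spin systems. The longer proofs are in the appendix.

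## 2 The kernel Mallows model

The Kendall embedding of a permutation $\sigma\in\mathbb S_n$ is the unit vector $\Phi(\sigma)=\binom n2^{-1/2}(\operatorname{sgn}(\sigma(i)-\sigma(j)))_{i<j}$. The kernel Mallows model [16, Eq. (22)] is
$$g(\sigma\mid\mu,\lambda)=C(\mu,\lambda)\exp\big(-\lambda\|\Phi(\sigma)-\mu\|^2\big).$$
Let $W$ be the skew-symmetric matrix with $W_{ij}=2\lambda\binom n2^{-1/2}\mu_{ij}$ for $i<j$. Put
$$H_W(u)=\sum_{i<j}W_{ij}\operatorname{sgn}(u_i-u_j),\qquad Z(W)=\frac1{n!}\sum_{\sigma}e^{H_W(\sigma)}=\int_{[0,1]^n}e^{H_W(u)}\,du .$$
Then $g\propto e^{H_W}$ and $1/C(\mu,\lambda)=n!\,e^{-\lambda(1+\|\mu\|^2)}Z(W)$, so normalizing the model amounts to computing $Z(W)$.

We write $\|W\|$ for the spectral norm, and
$$F^2=\sum_{i<j}W_{ij}^2,\qquad r_i^2=\sum_jW_{ij}^2,\qquad R=\max_i\sum_j|W_{ij}|.$$
The $N\times N$ all-ones matrix is $J_N$. Logarithms are natural and inputs are rational. An FPRAS is a randomized algorithm that achieves relative error $\delta$ with probability at least $3/4$, in time polynomial in the input size and $1/\delta$.

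**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) If $\|W\|\le(\pi-\varepsilon)/\log n$, then $Z(W)$ has an FPRAS, and the model can be sampled within total variation $\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

*(b) On matrices with $\|W\|\le30/\log n$, it is NP-hard to approximate $Z(W)$ within a factor $\exp(n^{1/10})$.*

Part (a) is a special case of Theorem 2 below, and part (b) is derived from that theorem in the appendix.

## 3 Extension to uncertain rankings

An uncertain ranking [16, Section 5] is the order of a vector $x$ after noise has been added to its coordinates. We take the noise to be independent across coordinates, so that the noisy vector has a product law $\nu=\nu_1\otimes\dots\otimes\nu_n$. Reweighting it by the kernel Mallows factor gives
$$Z(W,\nu)=\int e^{H_W}d\nu,\qquad P_{W,\nu}=e^{H_W}\nu/Z(W,\nu).$$
The uniform law on $[0,1]^n$ recovers Section 2. In algorithmic statements, each $\nu_i$ is finitely supported or uniform on an interval. The *Gibbs sampler* picks a random coordinate and redraws it from its conditional law under $P_{W,\nu}$. Define
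$$\kappa_n=\frac q{q-1}\cdot\frac{\log(qn)+2}{\pi},\qquad q=\lceil\log n\rceil+1,$$
so that $\kappa_n\sim(\log n)/\pi$.

**Theorem 2.** *Fix $\varepsilon>0$.*

*(a) There is an absolute constant $C$ such that, for every product law $\nu$ and every $W$ with $\|W\|\le1$, the Gibbs sampler has spectral gap at least*
$$\frac1n\big(1-\kappa_n\|W\|-C\|W\|^2\big).$$
*If $\|W\|\le(\pi-\varepsilon)/\log n$, then $Z(W,\nu)$ has an FPRAS and $P_{W,\nu}$ can be sampled as in Theorem 1(a).*

*(b) Let $x_i=i/(n+1)$ and let the noise be uniform on $\{0,1\}^n$. There is $c>0$ such that, on matrices with $\|W\|\le(\pi+\varepsilon)/\log n$, it is NP-hard to approximate $Z(W,\nu)$ within a factor $e^{cn}$.*

The proof is in the appendix. The constant $\kappa_n$ comes from the following inequality.

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent real random variables, and let $g_i=g_i(X_i)$ be centered and square integrable. Then*
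$$\Big|\sum_{i\ne j}W_{ij}\,\mathbb E\big[g_ig_j\operatorname{sgn}(X_i-X_j)\big]\Big|\le\kappa_n\|W\|\sum_i\mathbb Eg_i^2 .$$

*Proof.* First let $\gamma_1,\dots,\gamma_n$ be signed measures of total mass zero on $\{1,\dots,M\}$, and write $\hat\gamma(k)=\sum_t\gamma(t)e^{2\pi\mathrm ikt/M}$. For integers $|t|<M$, the finite Fourier expansion of the sawtooth function gives
$$\operatorname{sgn}(t)=\frac{2t}M+\sum_{1\le k<M/2}c_k\sin\frac{2\pi kt}M,\qquad 0<c_k=\frac2M\cot\frac{\pi k}M\le\frac2{\pi k}.$$
The linear term integrates to zero against $\gamma_i\otimes\gamma_j$. Hence
$$\Big|\sum_{i,j}W_{ij}\iint\operatorname{sgn}(a-b)\,\gamma_i(da)\gamma_j(db)\Big|\le\|W\|\sum_i\mathcal N(\gamma_i)^2,\tag{1}$$
where $\mathcal N(\gamma)^2=\sum_kc_k|\hat\gamma(k)|^2$. For $\gamma=\frac12(\delta_a-\delta_b)$ and $\theta=2\pi(a-b)/M$, Young's inequality $\sum_{k\le K}\cos(k\theta)/k\ge-1$ [23] gives
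$$\mathcal N(\gamma)^2\le\frac1\pi\sum_{k<M/2}\frac{1-\cos k\theta}k\le\frac{\log M+2}\pi .$$
Every $\gamma$ of mass zero with $\|\gamma\|_1=1$ is a convex combination of such measures, and $\mathcal N$ is a seminorm. Therefore $\mathcal N(\gamma)^2\le\pi^{-1}(\log M+2)\|\gamma\|_1^2$ for all $\gamma$ of mass zero.

Now take $q$ independent copies $X_{il}$ of each $X_i$, let $\bar g_i$ be the mean of the $g_i(X_{il})$, and set
$$\gamma_i=\frac1{q-1}\sum_{l=1}^q\big(g_i(X_{il})-\bar g_i\big)\delta_{X_{il}}.$$
These random measures are independent and have mass zero. They live on at most $M=qn$ points, which we relabel in increasing order. The sample covariance is unbiased, so $\mathbb E\int f\,d\gamma_i=\mathbb E[g_if(X_i)]$ for bounded $f$. By Cauchy–Schwarz, $\mathbb E\|\gamma_i\|_1^2\le\frac q{q-1}\mathbb Eg_i^2$. Taking expectations in (1) proves the lemma. □

## 4 Restriction to balanced centers

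Up to centering and scaling, the row sums of $W$ are the Borda scores of the items. We call $W$ *balanced* if $W\mathbf 1=0$. A balanced center describes purely cyclic preferences, which no central ranking can express.

**Theorem 3.** *Fix $\varepsilon>0$ and consider balanced matrices with $\max_{i,j}|W_{ij}|\le n^{-12/13}$. Let $\pm\mathrm i\omega_1,\pm\mathrm i\omega_2,\dots$ be the nonzero eigenvalues of $W$.*

*(a) If $\|W\|\le\pi-\varepsilon$, then*
$$\log Z(W)=\sum_l\log\frac{\omega_l}{\sin\omega_l}+O_\varepsilon(n^{-1/26}).$$

*(b) There is $c>0$ such that, on such matrices with $\|W\|\le\pi+\varepsilon$, it is NP-hard to approximate $Z(W)$ within a factor $e^{cn}$.*

The bound on the entries includes the scale $W_{ij}=O(1/n)$, at which energy and entropy are both of order $n$. The proof is in the appendix. Its main ingredient is a bound on $Z(W)$ that needs neither balance nor small entries.

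Let
$$s(t)=\frac2\pi\sum_{k\ge1}\frac{\sin2\pi kt}k$$
be the 1-periodic sawtooth function, equal to $1-2t$ on $(0,1)$. Define $\tilde H_W(u)=\sum_{i<j}W_{ij}s(u_i-u_j)$ and $\tilde Z(W)=\int_{[0,1]^n}e^{\tilde H_W}$. Since $\operatorname{sgn}(t)=s(t)+2t$ for $|t|<1$,
$$H_W(u)=\tilde H_W(u)+\sum_i(W\mathbf 1)_i(2u_i-1).\tag{2}$$
In particular $Z=\tilde Z$ for balanced matrices.

**Theorem 4.** *For every skew-symmetric $W$ with $\|W\|<\pi$,*
$$0\le\log\tilde Z(W)\le\frac{F^2}{2(1-\|W\|/\pi)},\qquad 0\le\log Z(W)\le\frac{F^2+\frac13\|W\mathbf 1\|^2}{2(1-\|W\|/\pi)}.$$

We first record an identity that will also be used in the reductions. Let $\psi(x,y)$ be antisymmetric with $|\psi|\le1$, let $\ell_1,\dots,\ell_n$ be bounded functions, and let $\nu$ be a product law. Put
$$\mathcal Z=\int\exp\Big(\sum_{i<j}W_{ij}\psi(u_i,u_j)+\sum_i\ell_i(u_i)\Big)d\nu .$$
For a tuple of laws $\rho=(\rho_i)$, put
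$$\mathcal F_W(\rho)=\sum_{i<j}W_{ij}\iint\psi\,d\rho_i\,d\rho_j-\sum_i\mathrm{KL}(\rho_i\|\nu_i).$$

**Lemma 2.** *Draw $u$ from the Gibbs law normalized by $\mathcal Z$. Let $\rho_i$ be the conditional law of $u_i$ given $u_1,\dots,u_{i-1}$, and let*
$$\xi_i(x)=\sum_{j<i}W_{ij}\Big(\psi(x,u_j)-\int\psi(x,y)\rho_j(dy)\Big).$$
*Then, for all $x$ and $t$,*
$$\log\mathcal Z=\mathbb E\Big[\mathcal F_W(\rho)+\sum_i\int(\xi_i+\ell_i)\,d\rho_i\Big],\qquad\mathbb Ee^{t\xi_i(x)}\le\exp\Big(\frac{t^2}2\sum_{j<i}W_{ij}^2\Big).$$
*If all $\ell_i$ vanish, then $0\le\log\mathcal Z-\sup\mathcal F_W\le e^{2R}\sum_ir_i$.*

*Proof.* The quantity $\log\mathcal Z$ is the expected exponent minus the relative entropy of the Gibbs law. By the chain rule, this entropy is $\mathbb E\sum_i\mathrm{KL}(\rho_i\|\nu_i)$. For $j<i$ we have $\mathbb E\psi(u_i,u_j)=\mathbb E\int\psi(x,u_j)\rho_i(dx)$, which gives the identity. For fixed $x$, $\xi_i(x)$ is a sum of martingale differences with conditional ranges of length at most $2|W_{ij}|$. Hoeffding's lemma gives the exponential bound.

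In the last assertion, the lower bound is the Gibbs variational principle. For the upper bound, $\rho_i$ is a mixture of full conditional laws, so $d\rho_i/d\nu_i\le e^{2R}$. Moreover $\mathbb E|\xi_i(x)|\le r_i$. □

We also use the logarithmic Hardy–Littlewood–Sobolev inequality on the circle, which is dual to the Lebedev–Milin inequality [7, 10]. For a probability density $\rho$ on $\mathbb R/\mathbb Z$ with $\hat\rho(k)=\int e^{2\pi\mathrm ikx}\rho(x)dx$, it states that
$$\sum_{k\ge1}\frac{|\hat\rho(k)|^2}k\le\mathrm{KL}(\rho):=\int\rho\log\rho .\tag{3}$$
When the right side is finite, equality holds only for Poisson kernels, that is, when $\hat\rho(k)=z^k$ for all $k\ge1$ and some $|z|<1$.

*Proof of Theorem 4.* The lower bounds are Jensen's inequality. For the upper bounds, apply Lemma 2 with $\nu$ uniform, $\psi(x,y)=s(x-y)$ and $\ell_i(x)=b_i(2x-1)$. Writing $\hat\rho(k)$ for the vector $(\hat\rho_i(k))_i$, the Fourier series of $s$ gives
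$$\mathcal F_W(\rho)=\sum_{k\ge1}\frac{\hat\rho(k)^*(\mathrm iW)\hat\rho(k)}{\pi k}-\sum_i\mathrm{KL}(\rho_i).\tag{4}$$
By (3), $\mathcal F_W(\rho)\le-\theta\sum_i\mathrm{KL}(\rho_i)$ with $\theta=1-\|W\|/\pi$. The variational principle gives $\int f\,d\rho_i-\theta\,\mathrm{KL}(\rho_i)\le\theta\log\int e^{f/\theta}dx$. Using Jensen's inequality and then $\sinh(t)/t\le e^{t^2/6}$, we get
$$\log\mathcal Z\le\theta\sum_i\log\int_0^1e^{\ell_i(x)/\theta}\,\mathbb Ee^{\xi_i(x)/\theta}\,dx\le\frac{F^2+\|b\|^2/3}{2\theta}.$$
Take $b=0$ for $\tilde Z$. By (2), take $b=W\mathbf 1$ for $Z$. □

Theorem 4 is also a concentration inequality. Let $V=F^2+\frac13\|W\mathbf 1\|^2$, which is at most three times the variance of $H_W(\sigma)$ for a uniform permutation $\sigma$. Applying the theorem to multiples of $W$ and using [8, Section 2.4] gives
$$\mathbb P\big(H_W(\sigma)>\sqrt{2Vt}+\|W\|t/\pi\big)\le e^{-t}.$$
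The constant $\pi$ in Theorem 4 cannot be increased, as the example at the end of Section 5 shows.

## 5 Relation to spin systems

Moving $u_j$ changes the conditional log-density of $u_i$ by a function of oscillation at most $2|W_{ij}|$. The Dobrushin coefficients are therefore at most $|W_{ij}|/2$, and [22, Theorem 2.1] gives a spectral gap when the matrix $(|W_{ij}|)$ has norm less than 2. For independent random signs $W_{ij}=\pm w$, this reaches $w\approx2/n$. Theorem 1 reaches $w\approx\pi/(2\sqrt n\log n)$.

The proof of Theorem 2(a) uses the Bochner-type identity of [9]. Wang [21] recently used a two-spin estimate of this kind to retain the signs of Ising couplings. What is specific to rankings is Lemma 1, a centered version of the classical bound on triangular truncation [17, 2]. Our reductions weakly couple many slightly supercritical gadgets, as in [15]. The new point is to find gadgets that become supercritical exactly where the algorithms stop.

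The chain-rule representation in Lemma 2 is standard [12], and its last assertion is a mean-field bound of the type in [6]. Lebedev–Milin inequalities have been used to locate mean-field transitions on the circle [20]. Hanson–Wright inequalities for double-indexed permutation statistics are proved in [24]. For the sign kernel, Theorem 4 gives explicit constants on the optimal range. The function $\omega/\sin\omega$ comes from Lévy's area formula [18], and a limit law of this type was found for one particular balanced statistic in [14].

The closest precedent for the constant $\pi$ is the ABC model with equal densities [11, 3]. It corresponds to $W=w\,\Omega\otimes J_N/N$, where $\Omega$ is the skew-symmetric $3\times3$ matrix with $\Omega_{12}=\Omega_{23}=\Omega_{31}=1$. Its known transition, at $6w=2\pi\sqrt3$, is at $\|W\|=\pi$. Beyond that point $\log Z$ grows linearly in $N$, while $F$ stays fixed. Theorem 4 shows that no balanced matrix, with any number of species, has such a transition earlier.

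## 6 Conclusion and discussion

We located the spectral threshold of the kernel Mallows model up to a constant factor in general. We located it exactly for uncertain rankings and for balanced centers with small entries.

These results bear on the fitting procedure of [16]. The weighted log-likelihood in its M-step is not jointly concave in $(\mu,\lambda)$, but it depends on them only through $W$, in which it is concave. On the convex set $\|W\|\le(\pi-\varepsilon)/\log n$, Theorem 1 allows both its value and its gradient to be estimated in polynomial time.

Two questions remain open. We do not know the exact constant in Theorem 1, where our bounds are $\pi$ and 30. Also, Theorem 3(a) needs small entries and gives an error that vanishes with $n$, rather than any prescribed error. We do not know whether all balanced matrices with $\|W\|\le\pi-\varepsilon$ admit an FPRAS.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 237:123–134, 2000.

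[2] J. R. Angelos, C. C. Cowen, and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170:117–135, 1992.

[3] A. Ayyer, E. A. Carlen, J. L. Lebowitz, P. K. Mohanty, D. Mukamel, and E. R. Speer. Phase diagram of the ABC model on an interval. arXiv:0905.4849, 2009.

[4] B. Babington Smith. Discussion of Professor Ross's paper. *J. R. Stat. Soc. Ser. B*, 12, 1950.

[5] J. Bartholdi III, C. A. Tovey, and M. A. Trick. Voting schemes for which it can be difficult to tell who won the election. *Soc. Choice Welf.*, 6:157–165, 1989.

[6] A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields*, 168:557–600, 2017.

[7] W. Beckner. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Ann. Math.*, 138:213–242, 1993.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford Univ. Press, 2013.

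[9] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232:222–258, 2006.

[10] E. Carlen and M. Loss. Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. *Geom. Funct. Anal.*, 2:90–104, 1992.

[11] M. Clincy, B. Derrida, and M. R. Evans. Phase transition in the ABC model. *Phys. Rev. E*, 67:066115, 2003.

[12] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[13] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 182:1035–1051, 2022.

[14] C. Even-Zohar. The writhe of permutations and random framed knots. *Random Struct. Algorithms*, 51:121–142, 2017.

[15] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

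[16] Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. *IEEE Trans. Pattern Anal. Mach. Intell.*, 40:1755–1769, 2018.

[17] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

[18] P. Lévy. Wiener's random function, and other Laplacian random functions. In *Proc. Second Berkeley Symp. Math. Stat. Probab.*, 1951.

[19] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[20] K. Mun and M. Rosenzweig. Phase transitions in Doi–Onsager, noisy transformer, and other multimodal models. Preprint, 2026.

[21] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

[22] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 34:1960–1989, 2006.

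[23] W. H. Young. On a certain series of Fourier. *Proc. London Math. Soc.*, 11:357–366, 1913.

[24] M. Zou, J. Xu, P. Ding, and F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018, 2026.

## A Proof of theorems

*Proof of Theorem 2(a).* Write $P=P_{W,\nu}$. On $L^2(P)$, define the orthogonal projections $D_if=f-\mathbb E[f\mid u_{-i}]$ and put $L=\sum_iD_i$. The Gibbs sampler is $I-L/n$, and
$$\langle f,Lf\rangle=\sum_i\|D_if\|^2,\qquad\|Lf\|^2=\sum_i\|D_if\|^2+\sum_{i\ne j}\langle D_if,D_jf\rangle .$$

Draw $u\sim P$. Given $u$, draw $u_1',\dots,u_n'$ independently, with $u_i'$ following the conditional law of coordinate $i$ given $u_{-i}$. Let $\nabla_i=f(u)-f(u_i',u_{-i})$. Then
$$\mathbb E[\nabla_i\mid u]=D_if,\qquad\mathbb E\nabla_i^2=2\|D_if\|^2,\qquad\mathbb E\nabla_i\nabla_j=\langle D_if,D_jf\rangle\quad(i\ne j).$$

Fix $i\ne j$, put $w=W_{ij}$, and condition on the other coordinates of $u$. Write $(x,y,x',y')=(u_i,u_j,u_i',u_j')$. Let $\varrho$ be the density of $(x,y)$ relative to the product of its marginals. Relative to the corresponding fourfold product, $(x,y,x',y')$ has density $\varrho(x,y)\varrho(x',y)\varrho(x,y')$. After multiplication by $\varrho(x',y')$, this is invariant under $x\leftrightarrow x'$ and under $y\leftrightarrow y'$. The average of $\nabla_i\nabla_j$ over these swaps is
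$$\tfrac14\big(f(x,y)-f(x',y)-f(x,y')+f(x',y')\big)^2\ge0 .$$
Hence $\mathbb E[\varrho(x',y')\nabla_i\nabla_j]\ge0$, that is,
$$\langle D_if,D_jf\rangle\ge-\mathbb E\big[(\varrho(x',y')-1)\nabla_i\nabla_j\big].\tag{5}$$

The law of $(x,y)$ is proportional to $e^{w\operatorname{sgn}(x-y)}a(dx)b(dy)$ for some probability measures $a$ and $b$. Thus
$$\varrho(x',y')=\frac{e^{w\operatorname{sgn}(x'-y')}\iint e^{w\operatorname{sgn}}\,da\,db}{\int e^{w\operatorname{sgn}(x'-\cdot)}db\,\int e^{w\operatorname{sgn}(\cdot-y')}da}=1+w\,S(x',y')+O(w^2).$$
Here $S$ is the sign kernel centered in both variables with respect to $a$ and $b$, and the implied constant is absolute because $|w|\le1$. The laws of $x'$ and $y'$ given $u$ are within $O(|w|)$ of $a$ and $b$ in total variation. We may therefore center with respect to these laws instead, at a further cost of $O(w^2)$.

Given $u$, we move the centering from $S$ onto the $\nabla_i$. With $g_i=\nabla_i-D_if$, inequality (5) becomes
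$$\langle D_if,D_jf\rangle\ge-W_{ij}\,\mathbb E\big[g_ig_j\operatorname{sgn}(u_i'-u_j')\big]-C'W_{ij}^2\big(\|D_if\|^2+\|D_jf\|^2\big).$$
Sum over $i\ne j$ and apply Lemma 1 conditionally on $u$. Since $\mathbb Eg_i^2=\|D_if\|^2$ and $r_i\le\|W\|$, we obtain
$$\|Lf\|^2\ge\gamma\langle f,Lf\rangle,\qquad\gamma=1-\kappa_n\|W\|-2C'\|W\|^2 .$$
The kernel of $L$ consists of the constants, because $P$ is equivalent to a product measure. This proves the bound on the gap.

Now suppose $\|W\|\le(\pi-\varepsilon)/\log n$. For bounded $n$, rejection sampling and plain Monte Carlo from $\nu$ suffice. For large $n$ we have $\gamma\ge\varepsilon/4$ and $|H_W|\le n^{3/2}$. The chain is positive semidefinite and $d\nu/dP\le e^{2n^{3/2}}$. Started from $\nu$, it is therefore within $\delta$ of $P$ after $O_\varepsilon(n(n^{3/2}+\log(1/\delta)))$ steps. Each step samples from a density that is piecewise constant relative to $\nu_i$, which can be done to polynomially many bits of precision in polynomial time.

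Finally, with $T=\lceil n^{3/2}\rceil$,
$$Z(W,\nu)=\prod_{t=0}^{T-1}\mathbb E_{P_{tW/T,\nu}}\big[e^{H_W/T}\big].$$
Each integrand lies in $[1/e,e]$, so empirical means give an FPRAS. □

*Proof of Theorem 3(a).* Constants in this proof depend only on $\varepsilon$. Put $\beta_i=(1+F)r_i$. The bound on the entries gives $F\le n^{1/13}$ and $r_i\le n^{-11/26}$, so $\sum_i\beta_i^3\le8n^{-1/26}$. We may assume that $n$ is large, so that every $\beta_i$ is small. Fix $p>1$ with $p(\pi-\varepsilon)<\pi$.

*Step 1: local fields are small.* Let $U$ be skew-symmetric with $\|U\|\le\pi-\varepsilon$ and $\sum_{i<j}U_{ij}^2\le F^2$. Let $\tilde P_U$ have density $e^{\tilde H_U}/\tilde Z(U)$. By Hölder's inequality and Theorem 4, every event $A$ satisfies
$$\tilde P_U(A)\le\tilde Z(pU)^{1/p}\operatorname{vol}(A)^{1-1/p}\le e^{CF^2}\operatorname{vol}(A)^{1-1/p}.$$
Let $h(x)=\sum_ja_js(x-u_j)$. For fixed $x$, Hoeffding's inequality gives $\operatorname{vol}(|h(x)|>t)\le2e^{-t^2/(2\|a\|^2)}$. Hence
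$$\|h(x)\|_{L^d(\tilde P_U)}\le C\sqrt d\,(1+F)\|a\|\qquad(d\ge2).\tag{6}$$

*Step 2: splitting an item.* Replace item $i$ by $M$ copies that do not interact with each other and have weights $W_{ij}/\sqrt M$. The new matrix $W'$ has the same nonzero eigenvalues and the same $F$, and the other items keep their row norms.

Let $U$ be $W$ with item $i$ deleted, and let $a$ be row $i$. Then
$$\frac{\tilde Z(W')}{\tilde Z(U)}=\mathbb Ee^{Y_M},\qquad Y_M=M^{-1/2}\sum_{l=1}^Mh(v_l),$$
where $u\sim\tilde P_U$ and the $v_l$ are uniform, all independent. Given $u$, the terms are independent and centered. So $\mathbb EY_M=0$, and $\mathbb EY_M^2$ does not depend on $M$. The Marcinkiewicz–Zygmund inequality and (6) give $\|Y_M\|_d\le C\sqrt d\,\|h(v_1)\|_d\le C'd\beta_i$. Expanding the exponential,
$$\mathbb Ee^{Y_M}=1+\tfrac12\mathbb EY_1^2+O(\beta_i^3)$$
uniformly in $M$. Comparing with $M=1$ gives $|\log\tilde Z(W')-\log\tilde Z(W)|=O(\beta_i^3)$. We split the $n$ original items in turn and obtain, uniformly in $M$,
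$$\big|\log\tilde Z(W\otimes J_M/M)-\log Z(W)\big|=O(n^{-1/26}).\tag{7}$$

*Step 3: the limit $M\to\infty$.* Let $\zeta_k\in\mathbb C^n$ have entries $M^{-1/2}\sum_le^{2\pi\mathrm iku_{jl}}$, where $u_{jl}$ is the position of copy $l$ of item $j$. Then
$$\tilde H_{W\otimes J_M/M}=\sum_{k\ge1}\frac{\zeta_k^*(\mathrm iW)\zeta_k}{\pi k}.$$
Under the uniform law, the sum over $k>K$ has second moment $O(F^2/K)$, independently of $M$. By the central limit theorem, the series converges in law to the same series with independent standard complex Gaussian vectors $\zeta_k$. The exponentials are uniformly integrable, by Theorem 4 applied to $pW\otimes J_M/M$. Therefore
$$\lim_{M\to\infty}\tilde Z(W\otimes J_M/M)=\prod_{k\ge1}\det\Big(I-\frac{\mathrm iW}{\pi k}\Big)^{-1}=\prod_l\prod_{k\ge1}\Big(1-\frac{\omega_l^2}{\pi^2k^2}\Big)^{-1}=\prod_l\frac{\omega_l}{\sin\omega_l}.$$
The Gaussian expectation equals the infinite product by uniform integrability again, since the same product is finite for $pW$. Together with (7), this proves the claim. □

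All our reductions start from the following consequence of [1]. There is $c_0>0$ such that it is NP-hard to estimate, within $c_0m$, the maximum cut $\mathrm{mc}(G)$ of a cubic graph $G$ on $m$ vertices. They also share a lemma on weak coupling.

**Lemma 3.** *Let $\phi$ be continuous on a compact metric space $X$, with maximum $\phi_*$ attained on the set $\mathcal M$. Fix $\Lambda,\tau>0$. For all sufficiently small $\eta>0$, the following holds for every $m$ and every $\Gamma:X^m\to\mathbb R$ that is $\Lambda$-Lipschitz in each coordinate:*
$$0\le\max_{X^m}\Big(\sum_v\phi(x_v)+\eta\Gamma(x)\Big)-m\phi_*-\eta\max_{\mathcal M^m}\Gamma\le\tau\eta m .$$

*Proof.* The lower bound is immediate. On the compact set $\{d(x,\mathcal M)\ge\tau/\Lambda\}$, the function $\phi$ is bounded away from $\phi_*$. So for small $\eta$ we have $\phi(x)+\eta\Lambda d(x,\mathcal M)\le\phi_*+\tau\eta$ on all of $X$. Now move each $x_v$ to a nearest point of $\mathcal M$. □

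*Proof of Theorem 2(b).* Let $A_G$ be the adjacency matrix of $G$. Put $B=\beta I-\eta A_G$, where the rational constants $\beta-1>0$ and $\eta>0$ are small. In particular $B\succeq0$. Let $N=m^d$ for a large constant $d$, and let $\ell=\lceil\log N\rceil$.

There are $n=Nm$ items $(a,v)$, ordered lexicographically. Set
$$W_{(a,v),(b,v')}=\frac{B_{vv'}}{\ell\,(a-b)}\quad(a\ne b),$$
with entry 0 when $a=b$. By Hilbert's inequality, the matrix $(1/(a-b))_{a\ne b}$ has norm at most $\pi$. Hence
$$\|W\|\le\frac{\pi(\beta+3\eta)(1+1/d)}{\log n}\le\frac{\pi+\varepsilon}{\log n}$$
for suitable constants. Also $R=O(1)$ and $r_i=O(1/\ell)$. By Lemma 2 with $\psi(x,y)=\operatorname{sgn}(x-y)$, we get $\log Z(W,\nu)=\sup\mathcal F_W+o(n)$.

Write the noise of item $i$ as $(1+y_i)/2$ with $y_i=\pm1$. Then
$$\operatorname{sgn}(u_i-u_j)=\frac{1+y_iy_j}2\operatorname{sgn}(i-j)+\frac{y_i-y_j}2 .$$
The last term contributes $\frac12y^\top W\mathbf 1=O(n\|W\|)=o(n)$ to $H_W$. We describe a product law by its means, grouped into vectors $y_a\in[-1,1]^m$. Let $\mathcal I(y)$ be the relative entropy of a sign with mean $y$ with respect to a fair sign. Put $T_{ab}=1/(2\ell|a-b|)$ and $T_{aa}=0$. Uniformly in the means,
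$$\mathcal F_W=K_0+\frac12\sum_{a,b}T_{ab}\,y_a^\top By_b-\sum_i\mathcal I(y_i)+o(n),$$
where $K_0=\frac12\sum_{a,b}T_{ab}\mathbf 1^\top B\mathbf 1$ is explicit.

The row sums of $T$ are at most $1+o(1)$, and their average is $1-o(1)$. For an upper bound on $\sup\mathcal F_W$ we use $2y_a^\top By_b\le y_a^\top By_a+y_b^\top By_b$. For a lower bound we take all $y_a$ equal. This gives
$$\frac{\log Z(W,\nu)-K_0}N=\max_{y\in[-1,1]^m}\Big(\sum_v\phi(y_v)-\eta\sum_{vv'\in E(G)}y_vy_{v'}\Big)+o(m),$$
where $\phi(y)=\beta y^2/2-\mathcal I(y)$. Since $\beta>1$, this function has exactly two maximizers $\pm y_*\ne0$.

Apply Lemma 3 with $\tau=c_0y_*^2/2$, decreasing $\eta$ if necessary. The maximum equals
$$m\phi_*+\eta y_*^2\big(2\,\mathrm{mc}(G)-3m/2\big)$$
up to an error of $\tau\eta m$. So an estimate of $\log Z(W,\nu)$ within $cn$, with $c=\tau\eta$, determines $\mathrm{mc}(G)$ within $c_0m$ for large $m$. The constants $\phi_*$ and $y_*$ do not depend on $G$ and are needed only to fixed precision. □

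*Proof of Theorem 1(b).* Take the instance $(W,\nu)$ just constructed, with $\varepsilon=0.05$, and call its size $k$. We simulate $\nu$ with extra items.

*Step 1: double wells.* Put $a_i=1+i/(2k+2)$ and $V_i(v)=k^{2.01}(v-a_i)^2(v-a_i-1)^2$. Let $\nu_i'$ have density proportional to $\exp(u-V_i(e^u))$ on $[0,1]$. Then $v=e^u$ has density proportional to $e^{-V_i(v)}$ on $[1,e]$.

Call *wells* the open intervals of radius $1/(4k+4)$ around $a_i$ and $a_i+1$. All $2k$ wells are disjoint, and the two wells of item $i$ have equal mass by symmetry. Outside them, $V_i$ is at least a constant times $k^{0.01}$, so the remaining mass is smaller than any power of $1/k$.

Moving one coordinate changes $H_W$ by at most $2R=O(1)$. Conditioning the $\nu_i'$ on their wells, one at a time, therefore changes $\log Z$ by $o(1)$ in total. After this conditioning the ranking has the same law as under $\nu$. Thus $\log Z(W,\nu')=\log Z(W,\nu)+o(1)$.

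*Step 2: creating fields.* Suppose we add $N$ independent items with continuous distribution function $\Theta$. They do not interact with each other, and each has weight $W_{i,\mathrm{new}}=h_i/N$ with every old item $i$. By Jensen's inequality and Hoeffding's lemma, integrating them out adds
$$\sum_ih_i\big(2\Theta(u_i)-1\big)$$
to the exponent, with an error in $[0,\|h\|_1^2/(2N)]$. The added block has spectral norm $\|h\|_2/\sqrt N$. We use this device twice.

For $\theta=1,\dots,4$, let $\Theta_\theta(u)=(e^{\theta u}-1)/(e^\theta-1)$. Up to an additive constant, $-V_i(e^u)=\sum_\theta h_{i\theta}(2\Theta_\theta(u)-1)$ with $h_{i\theta}=O(k^{2.01})$. Give the original items the law $\Theta_1$. For each $\theta$, add $\lceil k^{5.1}\rceil$ items with law $\Theta_\theta$, using the coefficients $h_{i\theta}$. This produces $\nu'$, with error $O(k^{0.92})$ in the exponent and added norm $O(k^{-0.04})$.

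Every item now has a base density proportional to some $e^{\theta u}$. We produce these densities from the uniform law by adding $\lceil k^{9.3}\rceil$ uniform items, with $h=\theta/2$. The error is $O(k^{0.9})$ and the added norm is $O(k^{-2.1})$.

*Step 3: conclusion.* Let $E$ be the matrix of all added weights, on $n\sim k^{9.3}$ items, rounded to precision $n^{-3}$. It does not depend on $W$, and neither do the normalizing factors dropped above. Hence
$$\log Z\big((W\oplus0)+E\big)-\log Z(E)=\log Z(W,\nu)+o(k).$$
For large $k$, both matrices have norm at most $(\pi+0.05)/\log k+O(k^{-0.04})\le30/\log n$. Since $n^{1/10}=o(k)$, two calls to the assumed approximation solve the hard problem of Theorem 2(b). □

*Proof of Theorem 3(b).* A balanced model is invariant under rotations of the circle, so its gadgets carry an angle instead of a sign.

*Step 1: a hard problem on angles.* Attach unit complex numbers $x_v,y_v,z_v$ to each vertex of $G$, and put $x_0=\frac1m\sum_vx_v$. Consider
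$$\Psi=\delta\sum_{vv'\in E(G)}|z_v-z_{v'}|^2-\sum_v|x_v+y_v+z_v|^2-\sum_v|x_v-x_0|^2 .$$
Taking $x_v=1$ and $z_v=\bar y_v=e^{\pm2\pi\mathrm i/3}$ according to a maximum cut gives $\Psi=3\delta\,\mathrm{mc}(G)$.

Conversely, after a global rotation we may assume $x_0\in[0,1]$. Then
$$\sum_v|x_v-x_0|^2=m(1-x_0^2)\ge m(1-x_0)=\tfrac12\sum_v|x_v-1|^2 .$$
The function $\phi=-|x+y+z|^2-\frac12|x-1|^2$ is maximal exactly at the two triples just used. By Lemma 3, $\max\Psi\le3\delta\,\mathrm{mc}(G)+c_0\delta m$ for a small fixed rational $\delta\le1$.

Up to an explicit constant, $\Psi=\chi^*B\chi$, where $\chi\in\mathbb C^{3m}$ lists all the variables. Here $B$ is real and symmetric, with zero diagonal and absolute row sums at most 5. So for some $c_1>0$ it is NP-hard to estimate
$$\mathrm{opt}(B)=\max_{|\chi_j|=1}\chi^*B\chi$$
within $c_1m$. The form is affine in each $\chi_j$, so the maximum over $|\chi_j|\le1$ is the same.

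*Step 2: the instance.* Recall the matrix $\Omega$ of Section 5, whose eigenvalues are $0$ and $\pm\mathrm i\sqrt3$. For rational constants $w$ and $\eta$, set
$$A=w(I+\eta B)\otimes\Omega,\qquad W=A\otimes J_N/N,\qquad N=m^{13},\qquad n=9mN .$$
Write $t=\sqrt3w/\pi$. We will take $t-1>0$ and $\eta>0$ small. The matrix $W$ is balanced because $\Omega\mathbf 1=0$, and its entries are $O(n^{-13/14})=o(n^{-12/13})$. It satisfies $\|W\|\le\pi t(1+5\eta)\le\pi+\varepsilon$, $R\le5$ and $r_i=O(N^{-1/2})$.

Apply Lemma 2 with the kernel $s$. Averaging the laws within each block of $N$ items preserves the energy and does not increase the relative entropy. Hence
$$\log Z(W)=N\sup\mathcal F_A+o(n).$$

Maximizing $\mathcal F_A$ over a single density $\rho_\alpha$ gives $\rho_\alpha\propto\exp(\sum_\beta A_{\alpha\beta}\,s*\rho_\beta)$. After one sweep of such updates, all densities are at most $e^{10}$. Since $(s*\rho)'=2\rho-2$, after a second sweep they are Lipschitz on the circle with an absolute constant. We may therefore restrict the supremum to $X^{3m}$, where $X$ is the set of triples of densities with this Lipschitz bound. The set $X$ is compact in the uniform norm. By (4),
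$$\mathcal F_A=\sum_j\phi_t(\rho^j)+\eta t\sum_{j,j'}B_{jj'}Q(\rho^j,\rho^{j'}),\tag{8}$$
where
$$Q(\rho,\rho')=\sum_{k\ge1}\frac1k\operatorname{Re}\Big(\hat\rho'(k)^*\frac{\mathrm i\Omega}{\sqrt3}\hat\rho(k)\Big),\qquad\phi_t(\rho)=tQ(\rho,\rho)-\sum_{\alpha=1}^3\mathrm{KL}(\rho_\alpha).$$

*Step 3: a gadget behaves like an angle.* The top eigenvector of $\mathrm i\Omega/\sqrt3$ is $e=(1,\zeta,\zeta^2)/\sqrt3$, for a primitive cube root of unity $\zeta$. Its eigenvalue is 1. Put $p(\rho)=e^*\hat\rho(1)$ and $S(\rho)=\sum_{k\ge1}\|\hat\rho(k)\|^2$. Let $\mathcal M_t$ be the set of maximizers of $\phi_t$ in $X$.

By (3), $\phi_1\le0$. Equality requires that $\hat\rho_\alpha(k)=z_\alpha^k$ and that $\hat\rho(k)\in\mathbb Ce$ for every $k$. The case $k=1$ gives $(z_\alpha)=z(1,\zeta,\zeta^2)$. Then $(z_\alpha^2)$ is orthogonal to $e$, so the case $k=2$ forces $z=0$. Thus $\mathcal M_1$ contains only the uniform triple. By compactness, $\mathcal M_t$ converges uniformly to this triple as $t\downarrow1$. In the rest of this step, $o(1)$ refers to this limit.

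A small first-harmonic perturbation along $e$ has $\phi_t=(t-1)|p|^2+O(|p|^3)$, so $\max\phi_t>0$ for $t>1$. On $\mathcal M_t$, Taylor's formula and Parseval's identity give $\sum_\alpha\mathrm{KL}(\rho_\alpha)=(1+o(1))S$. Hence
$$0<\phi_t(\rho)\le t\Big(|p|^2+\tfrac12\big(S-|p|^2\big)\Big)-(1-o(1))S .$$
It follows that $S>0$ and $S-|p|^2=o(1)|p|^2$. Let $a=\max_{\mathcal M_t}|p|>0$. By Cauchy–Schwarz, uniformly on $\mathcal M_t\times\mathcal M_t$,
$$Q(\rho,\rho')=\operatorname{Re}\big(p(\rho)\overline{p(\rho')}\big)+o(1)a^2 .$$

Rotations preserve $\mathcal M_t$ and multiply $p$ by an arbitrary phase. So $p(\mathcal M_t)$ contains the circle of radius $a$ and lies in the corresponding disc. We can therefore fix $t>1$, independently of $G$, such that
$$\Big|\max_{\mathcal M_t^{3m}}\sum_{j,j'}B_{jj'}Q(\rho^j,\rho^{j'})-a^2\mathrm{opt}(B)\Big|\le\frac{c_1a^2m}4 .$$

*Step 4: conclusion.* Apply Lemma 3 to (8) and fix $\eta$ small enough, again independently of $G$. We obtain
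$$\Big|\frac{\log Z(W)}N-3m\max\phi_t-\eta ta^2\,\mathrm{opt}(B)\Big|\le\frac{c_1\eta ta^2m}2+o(m).$$
An estimate of $\log Z(W)$ within $cn$, with $c=c_1\eta ta^2/36$, thus determines $\mathrm{opt}(B)$ within $c_1m$ for large $m$. As before, the constants $a$ and $\max\phi_t$ are needed only to fixed precision. By Step 1, this is NP-hard. □
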